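# Predicting the cash flows of a truncated and censored pool from its own history: The finite-sample minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor in a securitized pool sees each contract over a known window of ages and must predict the cash that the same contracts will pay afterwards. In discrete time, we determine the minimax mean squared error of this prediction up to an absolute constant. The result covers every pool size, every configuration of windows and every nonnegative schedule of survival-contingent payments. The error is of order $U^2+Q$, where $U$ and $Q$ are explicit maxima over families of age intervals and can be computed before any payment is observed. No condition is placed on the hazard rates or the risk sets. The lower bound holds for independent lifetimes with a common hazard. A corrected product-limit predictor attains it even under arbitrary dependence between lifetimes, provided they are exchangeable subject to truncation. The usual plug-in predictor can have an error of order $n$ in pools of $n$ contracts where $\sqrt n$ is attainable. In the independent model we also obtain the minimax risk, up to a constant, of every nonnegative linear combination of conditional survival probabilities.

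## 1 Introduction

The loan-level history of a consumer asset-backed security is short and incomplete. A contract appears only if it survives until the trust is formed, and it is followed only until the pricing date. Lautier, Pozdnyakov and Yan (2022) model this as discrete-time left-truncation and right-censoring. They prove that the estimated hazard rates are asymptotically normal, and they price the pool by substituting these estimates into an expected present value.

The investor's underlying question is how accurately the pool's remaining cash flow can be predicted at all. A limit theorem for a fixed number of well-populated ages answers only part of it. Risk sets become thin when a pool is stratified or when terminations concentrate near maturity. Contracts may also be dependent, a possibility that Lautier et al. (2022, Section 4.3) discuss but do not resolve.

The product-limit estimator goes back to Kaplan and Meier (1958). Its large-sample theory under truncation is developed by Woodroofe (1985), Tsai, Jewell and Wang (1987) and Keiding and Gill (1990). Wellner (1982) proves asymptotic optimality under censoring, and Lai and Ying (1991) modify the estimator to handle small risk sets. Unbiased alternatives for censored data include the reduced-sample estimator of Kaplan and Meier (1958) and the estimator of Chiu (1999). Tian et al. (2022) study prediction of a sample's own future in parametric models, and show that estimation error remains comparable to process error. Zeng et al. (2024) study a related bias, caused by empty cells, in treatment effect estimation. We know of no earlier result giving the finite-sample minimax error for arbitrary entry ages, censoring ages and payments.

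This paper makes two contributions. The first is such a formula, sharp up to an absolute constant, for nonnegative payments and known windows (Theorem 4.1). The second is a predictor that attains it with no tuning parameter and no independence assumption. It is enough that the lifetimes be exchangeable subject to truncation. Within that class, dependence costs at most a constant factor in every pool.

Three classical ideas are used in the proof: moving probability mass among observations (Efron, 1967), martingale calculations (Gill, 1980), and the permutation law of truncated data (Tsai, 1990; Efron and Petrosian, 1992).

Section 2 gives the model, Section 3 the predictor and Section 4 the main result. Section 5 treats pools with a common window length, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Left-truncation and right-censoring

Ages are the integers $1,\dots,\omega$, and an interval is a set of consecutive ages. Contract $i\in\{1,\dots,n\}$ has an entry age $y_i$ and a last observable age $c_i$, with $y_i-1\le c_i\le\omega$. It *covers* age $x$ if $y_i\le x\le c_i$. The empty window $c_i=y_i-1$ is allowed.

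The termination age is $X_i\in\{y_i,\dots,\omega+1\}$, where $\omega+1$ means survival through all ages. We observe $\min(X_i,c_i+1)$.

The pairs $(y_i,c_i)$ are fixed and known, including for contracts that terminate. A securitization has this feature because $c_i=\min(y_i+\tau,\omega)$, where $\tau$ is determined by the pricing date.

### 2.2 Cash flows

For $c_i<t\le\omega$, contract $i$ pays a known discounted amount $a_i(t)\ge0$ if it survives age $t$. We call the pair $(i,t)$ a *claim*, with owner $i$ and value $a_i(t)$. The quantity to be predicted is
$$V=\sum_{i=1}^n\sum_{t>c_i}a_i(t)\mathbf 1_{X_i>t}.$$

### 2.3 Sampling

The *independent model* $\mathcal I$ consists of the laws under which the $X_i$ are independent and
$$\Pr(X_i=x\mid X_i\ge x)=\lambda(x),\qquad y_i\le x\le\omega,$$
for some $\lambda\in[0,1]^\omega$. This is the model of Lautier et al. (2022), conditional on the entry ages. Allowing hazards equal to $0$ or $1$ does not affect worst-case risks, because the risk of a bounded predictor is a polynomial in $\lambda$.

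Call a lifetime vector $(x_1,\dots,x_n)$ *admissible* if $x_i\ge y_i$ for all $i$. The *exchangeable model* $\mathcal E$ consists of the laws under which any two admissible vectors that are permutations of one another have equal probability. When all hazards are below one, the independent likelihood is a constant times a symmetric function. Taking limits gives $\mathcal I\subset\mathcal E$.

The model $\mathcal E$ is much larger. Give the lifetimes of all originated contracts any joint distribution. Let their entry ages be exchangeable and independent of the lifetime vector. Apply truncation, and label the remaining contracts by entry age, breaking ties at random. Given the truncated pairs and the unordered remaining values, all admissible matchings are equally likely. Hence the pool's law, given its entry ages, belongs to $\mathcal E$.

## 3 Estimation

We move through the ages in order. Contracts enter at the start of their entry age, and observed terminations at the same age are processed one at a time in uniformly random order.

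A contract is *active* if it has entered and has not terminated. It is *at risk* if it is active and covers the current age. Let $R$ be the number at risk. Rank contracts by $c_j$, largest first, with ties broken by index. The highest-ranked contract at risk is the *leader*, denoted by $\ell$.

For $x\le t$, define
$$u(x,t)=\max\{z\in[x,t]:\text{no contract entering after age }x\text{ covers }z\}.$$
The set contains $x$. During age $x$, a *guard* for $t$ is a contract $j$ at risk with $c_j\ge u(x,t)$. If a guard exists, the leader is one. If all guards terminate, no contract will be at risk at age $u(x,t)$.

Each claim $(i,t)$ carries a running value $M$ and a reserve $P$. At the start of age $y_i$, set $P=0$. Set $M=1$ if there is a guard for $t$, and $M=0$ otherwise. During ages $x=y_i,\dots,t$, give each contract $j$ at risk the share
$$p_j=\begin{cases}\mathbf 1_{j=i},&x\le c_i,\\ 1/R,&x>c_i.\end{cases}$$
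When $j$ terminates, update as follows, with all quantities evaluated just before the termination.

1. If there are at least two guards, replace $M$ by $M(1-p_j)$. If $j$ is the leader, also set $P=0$.
2. If there is one guard and it is not $j$, move the amount $Mp_j$ from $M$ to $P$.
3. If there is one guard and it is $j$, set $M=P=0$.

With no guard, both values are zero and remain so (Lemma 1). Let $W_{i,t}$ be the value of $M+P$ at the end of age $t$. The predictor is
$$\hat V=\sum_i\sum_{t>c_i}a_i(t)W_{i,t}.$$
Averaging over the random orders gives a nonrandomized predictor with no larger risk.

Rule 3 writes off a claim whose future has become unobservable. Rule 2 compensates for that write-off in expectation. When risk sets are well populated, neither is used.

**Proposition 3.1.** *Suppose that for every $z\in[y_i,t]$, at least two contracts covering $z$ survive age $z$. Then*
$$W_{i,t}=\mathbf 1_{X_i>c_i}\prod_{x=c_i+1}^t\{1-\hat\lambda(x)\},$$
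*where $\hat\lambda(x)$ is the number of observed terminations at age $x$ divided by the number at risk at its start.*

In the fixed-$\omega$ asymptotics of Lautier et al. (2022), suppose each relevant age has positive probability of being covered and survived. The condition then fails with exponentially small probability, so the correction leaves their limit theory intact.

## 4 Minimax pricing error

### 4.1 Two measures of a pool

For an interval $I$ and an age $x\in I$, let
$$r(I,x)=\#\{j:y_j\in I,\ j\text{ covers }x\}.$$
Define the exposure of contract $i$ by
$$A_i(I,x)=\mathbf 1_{y_i\in I,\ c_i<x}\sum_{t\in I,\ t\ge x}a_i(t),$$
and put
$$q(I)=\max_{x\in I}\left\{\frac{\big(\sum_iA_i(I,x)\big)^2}{1+r(I,x)}+\sum_iA_i(I,x)^2\right\}.$$
The first term measures the error of estimating one hazard rate. The second measures the randomness of the contracts exposed to it.

Let $w(I)$ be the total value of the claims $(i,t)$ for which $[y_i,t]\subset I$ and $r(I,x)=0$ for some $x\in[y_i,t]$. Set $q(\emptyset)=w(\emptyset)=0$. Finally,
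$$Q=\max_{\mathcal F}\sum_{I\in\mathcal F}q(I),\qquad U=\max_{\mathcal F}\sum_{I\in\mathcal F}w(I),$$
where $\mathcal F$ ranges over families of disjoint intervals.

Both numbers depend only on the windows and the payments. They are computable in polynomial time. For example, if $Q_m$ is the maximum over families within $[1,m]$ and $Q_0=0$, then $Q_m=\max_{s\le m}\{Q_{s-1}+q([s,m])\}$.

### 4.2 Main result

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n$ and $\omega$, all known windows and all nonnegative payments,*
$$\frac{U^2+Q}{40}\ \le\ \inf_T\sup_{\mathcal I}\mathbf E(T-V)^2\ \le\ \sup_{\mathcal E}\mathbf E(\hat V-V)^2\ \le\ C(U^2+Q).$$
*The infimum is over all, possibly randomized, functions of the data.*

The theorem also settles the estimation of expected present values. Let $S(s,t)=\prod_{x=s}^t\{1-\lambda(x)\}$. For weights $a(s,t)\ge0$, consider
$$\theta=\sum_{s\le t}a(s,t)S(s,t).$$
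Treat each $a(s,t)$ as a claim whose owner enters at $s$ and has an empty window, and let these be the only claims. Write $\hat S(s,t)$ for the output of Section 3 for such a claim. Define $U$ as above, and define $Q^\circ$ like $Q$ but without the term $\sum_iA_i^2$.

**Corollary 4.1.1.** *In the independent model, the minimax mean squared error for $\theta$ lies between $(U^2+Q^\circ)/40$ and $C(U^2+Q^\circ)$. The upper bound is attained by $\sum a(s,t)\hat S(s,t)$.*

Thus one table $\hat S$ is minimax up to a constant for all nonnegative weights at once. For a single probability $S(s,t)$, the risk is of order $1/\{1+\min_{s\le x\le t}r([s,t],x)\}$.

### 4.3 Remarks on assumptions and generalizations

The upper bound extends to signed payments, with constant $4C$ and with $U,Q$ computed from $|a_i(t)|$. To see this, treat the positive and negative parts separately. This covers any known payoff $g_i(X_i)$ on $\{X_i>c_i\}$, including a residual paid at termination: take $a_i(t)=g_i(t+1)-g_i(t)$ and add the observed term $g_i(c_i+1)\mathbf 1_{X_i>c_i}$. We do not claim the lower bound for signed payments, and we do not estimate the laws of residual values or payment delays.

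In $\mathcal I$, the upper bound also holds for the actuarial present value $\mathbf E(V\mid\text{data})$, by orthogonal projection. Strata with unrelated hazards are covered by placing them on disjoint ranges of ages.

The model $\mathcal E$ does not allow lifetimes to depend on entry ages. Vintage effects and shocks tied to calendar time generally violate it.

## 5 Application

Suppose that $c_i=\min(y_i+\tau,\omega)$, so that $L=\tau+1$ months have been observed. Let $r_x$ be the number of contracts covering $x$. Let $f_x$ be the number with $c_i<x$ and a positive payment at some age $t\ge x$.

**Corollary 5.1.**

*(i) If $f_x\le\rho r_x$ for every $x$, then*
$$\sup_{\mathcal E}\mathbf E(\hat V-V)^2\le C(1+\rho)\sum_i\Big(\sum_ta_i(t)\Big)^2.$$

*(ii) Suppose the same number of contracts enters at each age. Each pays one unit at age $y_i+\tau+\kappa$, if this is at most $\omega$, where $\kappa\ge1$. If $\omega\ge2(L+\kappa)$, the minimax mean squared error is of order $n\kappa/L$ in both $\mathcal I$ and $\mathcal E$.*

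Neither bound depends on the number of ages or on survival probabilities. The plug-in predictor, given by the formula in Proposition 3.1, has no such guarantee.

**Proposition 5.2.** *Let $\tau=1$. For $k=0,\dots,K-1$, let $b$ contracts enter at age $3k+1$ and $b$ at age $3k+2$, so that $n=2bK$. Each contract in the first group pays one unit at age $3k+3$. When the risk set at that age is empty, let the plug-in predictor use any hazard in $[0,1]$ determined by the data at ages $3k+1$ and $3k+2$.*

*Its worst-case mean squared error over $\mathcal I$ is at least $n^2/(256b^2)$. That of $\hat V$ over $\mathcal E$ is at most $Cn$.*

The plug-in predictor is therefore suboptimal whenever $b=o(\sqrt n)$. For fixed $b$, its error per contract does not vanish. The allowed conventions include carrying the last estimated hazard forward.

## 6 Conclusion

For nonnegative payments and known windows, two numbers determine how well a pool can predict its own cash flow, up to an absolute constant. The same numbers apply to independent contracts and to contracts that are exchangeable subject to truncation.

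We have not optimized $C$, and the value produced by the proof is too large for practical prediction intervals. Sharp constants, competing risks and calendar effects remain open.

## Appendix A: Proofs

We first prove Theorem 4.1 and then the remaining statements. The symbol $\lesssim$ hides an absolute constant.

### A.1 Lower bound in Theorem 4.1

Take a family attaining $U$ or $Q$. Keep either its odd-numbered or its even-numbered intervals, retaining at least half of the sum. The kept intervals are separated by at least one age.

Set $\lambda=1$ outside them. A claim can then pay only if $[y_i,t]$ lies in one kept interval. Any contract at risk during a kept interval entered during that interval.

For $U$, compare two hazards. The first is zero on all kept intervals. The second differs by being one at each $x\in I$ with $r(I,x)=0$. The data are deterministic and identical under both, while the values of $V$ differ by $\sum_Iw(I)\ge U/2$. Every predictor therefore has worst-case risk at least $U^2/16$.

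For $Q$, let $x_I$ attain $q(I)$. Give the $\lambda(x_I)$ independent uniform priors, and set the other hazards in $I$ to zero. The data contain $r(I,x_I)$ Bernoulli trials for $\lambda(x_I)$, so its expected posterior variance is $1/[6\{r(I,x_I)+2\}]$.

The part of $V$ not determined by the data is the sum of the $A_i(I,x_I)$ over contracts that survive $x_I$. These survivals are unobserved and are independent given $\lambda$. The Bayes risk is thus
$$\sum_I\left[\frac{\big(\sum_iA_i(I,x_I)\big)^2}{6\{r(I,x_I)+2\}}+\frac16\sum_iA_i(I,x_I)^2\right]\ge\frac Q{24}.$$
Finally, $\max(U^2/16,Q/24)\ge(U^2+Q)/40$. ∎

### A.2 Notation and lemmas for the upper bound

Fix a law in $\mathcal E$ and condition on the unordered collection of all lifetimes. All bounds below are uniform in this collection.

List the terminations at ages at most $\omega$, observed or not, as *steps* with ages $x_1\le x_2\le\cdots$. Order ties at random. The number of active contracts before step $k$ is the constant
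$$N_k=\#\{i:y_i\le x_k\}-(k-1).$$
All admissible sequences of terminating contracts are equally likely. Hence, given the past, each active contract terminates at step $k$ with probability $h_k=1/N_k$. An unobserved termination changes neither $M$ nor $P$, and we set $p_j=0$ for contracts not at risk.

A claim $\pi=(i,t)$ is *in force* at step $k$ if $y_i\le x_k\le t$. Write $G_\pi$ for its number of guards, and $L_i$ for the indicator that $i$ has not terminated. Random quantities are evaluated just before the step, and a superscript $+$ denotes the value just after it. Define
$$S_k(y)=\prod_{l<k,\ x_l\ge y}(1-h_l),\qquad T_k(t)=\prod_{l>k,\ x_l\le t}(1-h_l).$$

**Lemma 1.** *If $M+P>0$, the claim has a guard. At each step in force, $\mathbf E(M^++P^+\mid\text{past})=(1-h_k)(M+P)$.*

*Proof.* The first assertion holds at the start, and Rule 3 preserves it within an age. For $x<t$ we have $u(x+1,t)\ge u(x,t)$. If equality holds, every guard remains a guard. Otherwise $u(x+1,t)$ is covered by a contract entering after $x$, but by none entering after $x+1$. That contract enters at $x+1$ and is a new guard.

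If $M>0$ and $x_k\le c_i$, the owner is active. So whenever $M>0$, the shares sum to one over active contracts. The loss in $M+P$ when $j$ terminates is $Mp_j+P\mathbf 1_{j=\ell}$ if $G_\pi\ge2$, and $(M+P)\mathbf 1_{j=\ell}$ if $G_\pi=1$. Both have mean $h_k(M+P)$. ∎

Consequently,
$$\mathbf EM_\pi\le\mathbf EL_i=S_k(y_i).\tag{1}$$
Two active contracts both survive a step with probability $1-2h_k\le(1-h_k)^2$. Multiplying over steps shows that survival events of two different contracts, to any two times, have nonpositive covariance.

Put $\phi_1(g)=1/(g+1)$ and $\phi_2(g)=1/\{(g+1)(g+2)\}$.

**Lemma 2.** *Let $M,M'$ be the running values of two claims in force at step $k$, with different owners entering at $y,y'$. Let $s\le y$ satisfy $S_k(s)>0$. Let $J$ be a fixed set of contracts that cover $x_k$ and enter at or after $s$, and let $G$ count its members not yet terminated. For $m=1,2$,*
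$$\mathbf E[MM'\phi_m(G)]\le S_k(y)S_k(y')S_k(s)^{-m}\phi_m(|J|).$$
*The same holds with $M,M'$ replaced by $L_i,L_{i'}$, for two different contracts that have entered.*

*Proof.* Before a claim starts, give it running value one and shares zero. Starting it cannot increase its value. At every step, $M^+\le M(1-p_j)$ when $j$ terminates. For an indicator $L_i$, use the point mass at $i$ as its shares.

Consider a step $l<k$ with $MM'>0$, and let $\nu\in\{0,1,2\}$ be the number of the two claims that have started. If $x_l<s$, then $\nu\le1$ and $G$ cannot change. The conditional expectation of the product is multiplied by at most $(1-h_l)^\nu$.

If $x_l\ge s$, use $\phi_m(G-1)=(1+m/G)\phi_m(G)$. The multiplier is at most
$$1+h_l\Big[-\nu+\sum_jp_jp'_j+\frac mG\sum_{j\in J\text{ active}}(1-p_j)(1-p'_j)\Big],$$
where the last term is zero if $G=0$.

If $\sum_jp_jp'_j=0$, the bracket is at most $m-\nu$. Otherwise, since the owners differ, one share vector is uniform on the $R$ contracts at risk. These include every active member of $J$. The last two terms are then at most $1/R$ and $m(1-1/R)$, so the bracket is again at most $m-\nu$.

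Finally, $1+h_l(m-\nu)\le(1-h_l)^{\nu-m}$. Multiply over the steps. ∎

The comparison with $Q$ uses auxiliary randomness. Independently of the terminations, *mark* each step $l$ independently with probability
$$\mu_l=1-e^{-h_l/4}\ge h_l/5.$$
Let $\alpha_k$ be the age of the last marked step before $k$, or $0$ if there is none. Let $\beta_k$ be the age of the first marked step after $k$, or $\omega+1$ if there is none. These two variables are independent. Set
$$I_k=\{x:\alpha_k<x<\beta_k\},\qquad\bar q_k=\mathbf Eq(I_k),\qquad e_k(t)=\Pr(\beta_k>t).$$
Then $e_k(t)=\exp(-\frac14\sum_{l>k,\,x_l\le t}h_l)\ge T_k(t)$.

For an age $y$, let $y^-\ge1$ be the smallest age such that $\prod_{y^-\le x_l<y}(1-h_l)\ge\frac12$. Thus $y^-\le y$, and $S_k(y^-)\ge S_k(y)/2$ when $y\le x_k$.

**Lemma 3.** *We have $\sum_kh_k\bar q_k\le10Q$. For $y\le x_k$,*
$$\Pr(\alpha_k<y)\ge S_k(y)^{1/4},\qquad\Pr(y^--1\le\alpha_k<y)\ge\tfrac19S_k(y)^{1/4}.$$

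*Proof.* The interval $I_k$ is independent of the mark at $k$, so
$$\sum_k\mu_k\bar q_k=\mathbf E\sum_{k\text{ marked}}q(I_k).$$
Among marked steps, alternate intervals are disjoint. The right side is therefore at most $2Q$.

The first probability bound follows from $1-h\le e^{-h}$. If $y^-=1$, the second follows from it. Otherwise the $h_l$ at ages in $[y^--1,y-1]$ sum to more than $1/2$. One of those steps is marked with probability at least $1-e^{-1/8}>1/9$, independently of the marks at later ages. ∎

**Lemma 4.** *Over a run of consecutive steps, let $Y_k,B_k\ge0$ be determined before step $k$. Suppose $Y_k\le e^{h_k/4}Y_{k-1}^+$, with $Y_{\rm in}$ in place of $Y_{k-1}^+$ at the first step. Suppose that termination of $j$ gives $0\le Y_k^+\le Y_k+\gamma_j$, where $\gamma_j\ge0$ and $\sum_j\gamma_j\le B_k$. Suppose also that, whenever $Y_k+B_k>0$, there is an active contract whose termination gives $Y_k^+=0$. Then*
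$$\sum_kh_k\mathbf EY_k^2\le4\mathbf EY_{\rm in}^2+20\sum_kh_k\mathbf EB_k^2.$$

*Proof.* We have $\mathbf E\{(Y_k^+)^2\mid\text{past}\}\le(1-h_k)Y_k^2+h_k(2Y_kB_k+B_k^2)$. Also $(Y_{k-1}^+)^2\ge(1-h_k/2)Y_k^2$ and $2YB\le Y^2/4+4B^2$. Hence
$$\mathbf E(Y_k^+)^2-\mathbf E(Y_{k-1}^+)^2\le h_k\mathbf E(-Y_k^2/4+5B_k^2).$$
Sum over $k$. ∎

### A.3 Upper bound in Theorem 4.1

**Step 1: Decomposition.** Put $\Delta_\pi=M_\pi+P_\pi-L_i$. Telescoping gives
$$\hat V-V=-Z+\sum_k\xi_k,$$
where
$$\xi_k=\sum_{\pi\text{ in force}}a_i(t)T_k(t)\{\Delta_\pi^+-(1-h_k)\Delta_\pi\},$$
$$Z=\sum_\pi a_i(t)\mathbf 1_{\pi\text{ starts without a guard}}\prod_{y_i\le x_l\le t}(1-h_l).$$
By Lemma 1, the $\xi_k$ are martingale differences. Thus $\mathbf E(\hat V-V)^2\le2\mathbf EZ^2+2\sum_k\mathbf E\xi_k^2$.

At step $k$, write $x=x_k$ and $\tilde a_\pi=a_i(t)e_k(t)$. With sums restricted to claims in force, define
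$$F_k=\sum_{\pi:\,c_i<x}\tilde a_\pi M_\pi,\qquad H_k=\sum_{i:\,c_i<x}L_i\Big(\sum_t\tilde a_{i,t}\Big)^2,$$
$$B_k=\sum_\pi\tilde a_\pi M_\pi\mathbf 1_{G_\pi=1,\ i\ne\ell},\qquad Y_k=\sum_\pi\tilde a_\pi P_\pi.$$
For contracts $i$ covering $x$, we have $M_{i,t}\le L_i$. For these, put $Y_{k,i}=\sum_t\tilde a_{i,t}(L_i-M_{i,t})$.

If an active contract $j$ terminates, the three rules give
$$\begin{aligned}|\Delta_\pi^+-\Delta_\pi|\le{}&\mathbf 1_{c_i<x}(M_\pi p_j+\mathbf 1_{j=i})+P_\pi\mathbf 1_{j=\ell}\\&+M_\pi\mathbf 1_{G_\pi=1,\,i\ne\ell}(\mathbf 1_{j=\ell}+\mathbf 1_{j=i})+\mathbf 1_{x\le c_i}(L_i-M_\pi)\mathbf 1_{j=i}.\end{aligned}$$
Here we used that, for $x\le c_i$, the changes in $M_\pi$ and $L_i$ cancel unless there is a single guard other than $i$. Bounding a conditional variance by a second moment gives
$$\mathbf E\xi_k^2\lesssim h_k\mathbf E\Big[F_k^2/R+H_k+B_k^2+Y_k^2+\sum_iY_{k,i}^2\Big].\tag2$$
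If $R=0$, then $F_k=0$ and the first term is read as zero.

**Step 2: Claims that start without a guard.** Define $\bar Z\ge Z$ by replacing the product in $Z$ with $\exp(-\frac14\sum_{y_i\le x_l\le t}h_l)$. We show that
$$\mathbf E\bar Z^2\lesssim U^2.\tag3$$

Claims for which no contract covers $u(y_i,t)$ have total value at most $w([1,\omega])\le U$. Assign each other claim to a contract $j$ that covers $u(y_i,t)$ and has the latest entry age among such contracts. Then $y_j\le y_i$, and the claim can start without a guard only if $X_j<y_i$.

Let $Z_j$ be the contribution of the claims assigned to $j$, with their indicators replaced by $\mathbf 1_{X_j<y_i}$. Only claims with $y_j<y_i$ contribute, and they are all counted in $w([y_j+1,\omega])$. So $Z_j\le U$. Each $Z_j$ is a nonincreasing function of $X_j$, so different $Z_j$ have nonpositive covariance.

For $\eta\ge0$ we have $\min(1,\eta)\le5(1-e^{-\eta/4})$. Thus $\Pr(X_j<y_i)$ is at most five times the probability of a mark at an age in $[y_j,y_i-1]$. It follows that $\sum_j\mathbf EZ_j$ is at most five times the expected value of the claims having such a mark and no mark in $[y_i,t]$.

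The marked ages cut $[1,\omega]$ into disjoint unmarked intervals. Each claim just described lies in one of these intervals $I$, and $r(I,u(y_i,t))=0$. Their total value is therefore at most $U$. Hence $\sum_j\mathbf EZ_j\le5U$ and
$$\mathbf E\Big(\sum_jZ_j\Big)^2\le25U^2+5U^2.$$
This proves (3).

**Step 3: The last two terms of (2).** Apply Lemma 4 to $Y_k$, with $Y_{\rm in}=0$. Termination of the leader resets it to zero. The amounts added by Rule 2, summed over the possible terminating contracts, are at most $B_k$. Its growth between steps is controlled by $e_{k+1}(t)=e^{h_{k+1}/4}e_k(t)$ for $t\ge x_{k+1}$.

Next apply Lemma 4 to $Y_{k,i}$ over the steps that $i$ covers. Termination of $i$ resets it. It increases at a step only under Rule 3, by the contribution of $i$ to $B_k$. Its initial value is the contribution of $i$ to $\bar Z$.

A sum of squares of nonnegative contributions is at most the square of their sum. Using (3),
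$$\sum_kh_k\mathbf E\Big[Y_k^2+\sum_iY_{k,i}^2\Big]\lesssim U^2+\sum_kh_k\mathbf EB_k^2.\tag4$$

Split $B_k=B_k'+B_k''+B_k'''$. The first part contains the claims with $c_i<x$. The second contains the claims of the second-ranked contract at risk. The third contains those of lower-ranked contracts at risk. Owners with $S_k(y_i)=0$ contribute nothing, by (1), and are discarded from now on.

**Step 4: Claims beyond their owner's window.** We show that
$$\mathbf E[F_k^2/R+H_k+(B_k')^2]\lesssim\bar q_k.\tag5$$

Expand the squares into pairs of claims. By (1), the pairs with a common owner in each of the three terms contribute at most
$$\sum_{i:\,c_i<x}S_k(y_i)\Big(\sum_t\tilde a_{i,t}\Big)^2\le\mathbf E\sum_iA_i(I_k,x)^2\le\bar q_k.$$
The first inequality uses Lemma 3, the independence of $\alpha_k$ and $\beta_k$, and Jensen's inequality. We read $A_i(I,x)$ as zero when $x\notin I$.

Now consider claims $\pi,\pi'$ with different owners. Write $S=S_k(y_i)$ and
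$$\rho_\pi(z)=1+r([y_i^-,\omega],z),$$
and use primes for the corresponding quantities of $\pi'$. For $z=x$ or $z=u(x,t)$, every contract covering $z$ has already entered and covers $x$. We may therefore apply Lemma 2 with $s=y_i^-$ and with $J$ the set counted by $\rho_\pi(z)-1$.

For $z=x$ we have $1/R\le2\phi_1(G)$ when $R\ge1$. This gives $\mathbf E[MM'/R]\le4S'/\rho_\pi(x)$. Taking the geometric mean with the symmetric bound,
$$\mathbf E[MM'/R]\le4(SS')^{1/4}\{\rho_\pi(x)\rho_{\pi'}(x)\}^{-1/2}.\tag6$$

For $z=u(x,t)$, the indicator $\mathbf 1_{G_\pi=1}$ is at most both $2\phi_1(G)$ and $6\phi_2(G)$. Put $\rho=\rho_\pi(u(x,t))$ and $\rho'=\rho_{\pi'}(u(x,t'))$. Then $\mathbf E[MM'\mathbf 1_{G_\pi=G_{\pi'}=1}]$ is at most each of
$$\frac{4S'}\rho,\qquad\frac{4S}{\rho'},\qquad\frac{24S'}{S\rho^2},\qquad\frac{24S}{S'\rho'^2}.$$
Their geometric mean gives
$$\mathbf E[MM'\mathbf 1_{G_\pi=G_{\pi'}=1}]\le10(SS')^{1/4}(\rho\rho')^{-3/4}.\tag7$$

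By Lemma 3, for $\delta>0$ and $z\in[x,t]$,
$$S^{1/4}e_k(t)\rho_\pi(z)^{-\delta}\le9\,\mathbf E\big[\mathbf 1_{[y_i,t]\subset I_k}\{1+r(I_k,z)\}^{-\delta}\big].$$
Insert this in (6) and (7), sum over pairs, and apply Jensen's inequality. It remains to show, for every interval $I$, that
$$\sum_{\pi:\ [y_i,t]\subset I,\ c_i<x\le t}a_i(t)\{1+r(I,z_\pi)\}^{-\delta}\lesssim q(I)^{1/2}$$
in the two cases $(z_\pi,\delta)=(x,\frac12)$ and $(z_\pi,\delta)=(u(x,t),\frac34)$.

The first case follows from the definition of $q$. In the second, group the claims according to $2^m\le1+r(I,z_\pi)<2^{m+1}$. Let $z$ be the smallest $z_\pi$ in a group. Every claim in the group has $c_i<z\le t$, so the group's value is at most
$$\sum_iA_i(I,z)\le\{2^{m+1}q(I)\}^{1/2}.$$
Multiplying by $2^{-3m/4}$ gives a summable series. This proves (5).

**Step 5: The second-ranked contract.** Fix the sequence of terminations, and let $j_k$ be the second-ranked contract at risk before step $k$. Omit steps at which there is none. By Jensen's inequality, with expectation over the marks only,
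$$\sum_k\mu_k(B_k'')^2\le\mathbf E\sum_{k\text{ marked}}\Big(\sum_{t<\beta_k}a_{j_k}(t)\Big)^2.$$
A nonzero term requires $c_{j_k}+1<\beta_k$. It is then at most $q([y_{j_k},\beta_k-1])$, as seen by taking $x=c_{j_k}+1$ in the definition of $q$.

No age belongs to four of these intervals. Suppose an age $z$ belongs to those of $k_1<k_2<k_3<k_4$. For marked $k<k'$ we have $\beta_k\le x_{k'}\le c_{j_{k'}}$. Therefore
$$c_{j_{k_2}}<c_{j_{k_3}}<c_{j_{k_4}},\qquad y_{j_{k_3}},\,y_{j_{k_4}}\le z<\beta_{k_1}\le x_{k_2}.$$
Both $j_{k_3}$ and $j_{k_4}$ were thus at risk before step $k_2$ and outranked $j_{k_2}$. This contradicts its being second.

Intervals with overlap at most three can be split into three disjoint families, by assigning them greedily in order of left endpoint. Hence
$$\sum_kh_k(B_k'')^2\le15Q.\tag8$$

**Step 6: Lower-ranked contracts.** We show that
$$\mathbf E(B_k''')^2\lesssim\bar q_k.\tag9$$

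Let $\mathcal C$ be the set of contracts covering $x$. For $j\in\mathcal C$, let $z_j\le\omega+1$ be the first age after $c_j$ that is covered by no contract entering after $x$. If $j$ is second-ranked among those at risk and $G_\pi=1$, then $c_j<u(x,t)$. Hence $t\ge z_j$. For $i$ ranked below $j$, put
$$g_{ij}=\sum_{t\ge z_j}\tilde a_{i,t}.$$

For $\sigma=1,\frac12,\frac14,\dots$, let $\mathcal C_\sigma=\{i\in\mathcal C:\sigma/2<S_k(y_i)\le\sigma\}$. Then $B_k'''\le\sum_\sigma D_\sigma$, where
$$D_\sigma=\sum_{j\in\mathcal C}\mathbf 1_{j\text{ second}}\sum_{i\in\mathcal C_\sigma\text{ below }j}L_ig_{ij}.$$
By Minkowski's inequality, it suffices to prove $\mathbf ED_\sigma^2\lesssim\sigma^{3/4}\bar q_k$.

Fix a nonempty $\mathcal C_\sigma$. Let $y$ be its earliest entry age and put $s=y^-$, so that $S_k(s)>\sigma/4$. Let $m_j$ count the contracts of $\mathcal C$ that enter at or after $s$ and rank above $j$.

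The event $\Omega=\{s-1\le\alpha_k<y\}$ has probability at least a constant times $\sigma^{1/4}$, by Lemma 3, and is independent of $\beta_k$. On $\Omega$, whenever $z_j\in I_k$, we have $r(I_k,z_j)\le m_j$. Also $g_{ij}=\mathbf E\{A_i(I_k,z_j)\mid\Omega\}$ for $i\in\mathcal C_\sigma$ below $j$. With sums over these $i$, Jensen's inequality gives
$$\Big(\sum_ig_{ij}\Big)^2\lesssim(1+m_j)\sigma^{-1/4}\bar q_k,\qquad\sum_ig_{ij}^2\lesssim\sigma^{-1/4}\bar q_k.\tag{10}$$

Let $i_1,i_2$ be the latest and next-latest entrants in $\mathcal C_\sigma$. If it has only one member, omit $i_2$ and the pair terms below. Let $E_j$ be the event that $j$ is active and that at most one active member of $\mathcal C\setminus\{i_1,i_2\}$ ranks above $j$. At most four of the events $E_j$ occur together.

For distinct $i,i'\in\mathcal C_\sigma$ below $j$, we claim that
$$\Pr(i,i'\text{ active},\ j\text{ second})\le\Pr(i_1,i_2\text{ active},\ E_j).\tag{11}$$
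To prove it, pair the members of $\{i,i'\}\setminus\{i_1,i_2\}$ with those of $\{i_1,i_2\}\setminus\{i,i'\}$. Exchange these labels in the sequence of the first $k-1$ terminations. On the left-hand event, $i$ and $i'$ do not appear in that sequence. The exchange thus only replaces a terminated contract by one that entered no later, which preserves admissibility. It is injective and maps the left-hand event into the right-hand one. All admissible sequences are equally likely, so (11) follows.

The same argument gives $\Pr(i\text{ active},\ j\text{ second})\le\Pr(i_1\text{ active},\ E_j)$. Expanding $D_\sigma^2$ and using (10),
$$\mathbf ED_\sigma^2\lesssim\sigma^{-1/4}\bar q_k\Big[4\sigma+\sum_j(1+m_j)\Pr(i_1,i_2\text{ active},\ E_j)\Big].\tag{12}$$

Let $G^{(m)}$ count the active contracts among the $m$ highest-ranked members of $\mathcal C$ that enter at or after $s$. Here $m$ ranges from zero to the number of such members. If $E_j$ occurs and $m\le m_j$, then $G^{(m)}\le3$. Therefore
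$$\sum_j(1+m_j)\mathbf 1_{E_j}\le4\sum_m\mathbf 1_{G^{(m)}\le3}.$$
Nonpositive covariance, together with Lemma 2 and $\mathbf 1_{G\le3}\le20\phi_2(G)$, gives
$$\Pr(i_1,i_2\text{ active},\ G^{(m)}\le3)\le\min\{\sigma^2,\ 320/(m+1)^2\}.$$
The sum over $m$ is $\lesssim\sigma$. Substitution in (12) proves (9).

**Step 7: Conclusion.** Combine (2)–(5), (8) and (9) with Lemma 3:
$$\mathbf E(\hat V-V)^2\lesssim U^2+Q+\sum_kh_k\bar q_k\lesssim U^2+Q.$$
Average over the unordered lifetimes. The middle inequality of Theorem 4.1 follows from $\mathcal I\subset\mathcal E$. ∎

### A.4 Proofs of the remaining statements

*Proof of Proposition 3.1.* Two contracts that cover and survive $u(x,t)$ have entered by age $x$ and are guards throughout it. Only Rule 1 is used, so $P=0$. For $x>c_i$, the factors $1-1/R$ within age $x$ telescope to $1-\hat\lambda(x)$. ∎

*Proof of Corollary 4.1.1.* For each $s$, add $m$ contracts with entry age $s$, an empty window and payments $a(s,t)/m$. The data, $U$ and $\hat V=\sum a(s,t)\hat S(s,t)$ do not depend on $m$.

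With $a_*=\sum a(s,t)$, we have $\mathbf EV=\theta$, $\operatorname{Var}V\le a_*^2/m$ and $Q^\circ\le Q\le Q^\circ+a_*^2/m$. For every predictor, the root mean squared errors for $V$ and $\theta$ differ by at most $a_*/\sqrt m$. Let $m\to\infty$ in Theorem 4.1. ∎

*Proof of Corollary 5.1.* Suppose $A_i(I,x)>0$. Every $j$ covering $x$ has $y_i<x-\tau\le y_j\le x$, so $r(I,x)=r_x$.

In (i), each age in the range of a positive claim is therefore covered within $I$, either by the owner or by one of $r_x>0$ contracts. Hence $U=0$. Cauchy–Schwarz gives $(\sum_iA_i)^2\le f_x\sum_iA_i^2$, and so
$$q(I)\le(1+\rho)\sum_{y_i\in I}\Big(\sum_ta_i(t)\Big)^2.$$
Sum over disjoint intervals and apply Theorem 4.1.

In (ii), let $b=n/\omega$. At each age with $f_x>0$, we have $r_x=bL$ and $f_x\le b\kappa$. Thus $U=0$ and $q(I)\le b\kappa(L+\kappa)/L$. An interval with $q(I)>0$ contains at least $L+\kappa$ ages, so $Q\le n\kappa/L$.

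Conversely, take $I=[s+1,s+2(L+\kappa)]$ and $x=s+L+\kappa$. Exactly $b\kappa$ contracts have exposure one, which gives $q(I)\ge b\kappa(L+\kappa)/(2L)$. There are at least $\omega/\{4(L+\kappa)\}$ disjoint intervals of this form. Hence $Q\ge n\kappa/(8L)$. ∎

*Proof of Proposition 5.2.* The bound for $\hat V$ is Corollary 5.1(i) with $\rho=1$.

For the plug-in predictor, set $\lambda(3k+1)=0$, $\lambda(3k+2)=b/(b+1)$ and $\lambda(3k+3)=\epsilon$, where $\epsilon\in\{0,1\}$ is common to all $k$. A block's prediction is exact unless its risk set at age $3k+3$ is empty. On that event, the prediction does not depend on $\epsilon$.

The expected number of first-group survivors on that event is $\{b/(b+1)\}^{b+1}\ge1/4$. The total biases under the two values of $\epsilon$ therefore differ by at least $K/4$. One of them has absolute value at least $K/8=n/(16b)$. ∎
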